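# Girth Governs the Cold Start of Nearly Low-Rank Two-Sided Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-sided bandit the arms are the entries of a $d\times d$ reward matrix, and a low-rank model lets the experimenter discard most of them untried. We ask what this shortcut costs when a well-conditioned model of fixed rank is accurate only to within a small $\varepsilon$ in each entry. For every integer $k\ge2$ and every $K>2k$, we give an algorithm that does not know $\varepsilon$ and has regret $K\varepsilon T+\tilde O(d^{1/2+1/(2k)}\sqrt T)$. The multiplier $K$ does not grow with the dimension or the rank. The trade-off is unavoidable. For $K<4$ no policy improves on the exponent of UCB, and for large $K$ the best exponent of $d$ is $1/2+\Theta(1/K)$. If arms may also carry known costs, the best exponent for $2k<K<2k+2$ is exactly half the exponent in Erdős's problem on graphs with no cycle of length at most $2k$. The main tool extends the graph spanner theorem, with essentially the same stretch, to arbitrary linear forms in two blocks of variables.

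## 1. Introduction

An online experiment with many new products begins with a burn-in period, in which a bandit algorithm mostly collects data. Bayati, Cao and Chen (2022) observed that this period can be shortened when each product pairs one of $d$ choices on one side with one of $d$ choices on another. The mean rewards then form a matrix, which they take to have low rank.

Their Low-Rank Bandit (LRB) spends $\tilde O(d/h^2)$ forced samples to build a *targeted set* of arms within a *filtering resolution* $h$ of the best arm. It then runs UCB on that set. Most arms are thus rejected on the word of the model alone, although in applications the model is only an approximation.

**Example 1.** A retailer tests bundles of a device and an accessory. A few latent features of each item explain most of a bundle's revenue, but every pair also has a small effect of its own. Each bundle may also have a shipping cost, which is known and need not have low rank.

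Suppose the model is off by at most $\varepsilon$ in each entry. An algorithm that relies on it may settle on an arm that is worse than the best by $K\varepsilon$, for some multiplier $K$. UCB ignores the model, so it has $K=0$, but it pays $\tilde O(d\sqrt T)$ to explore. This raises the following question.

> *If we accept a loss of $K\varepsilon$ per period, how much exploration can we save?*

The answer is a staircase in $K$. Informally, the reward of an untried arm can be inferred from a cycle of tried arms through it. A cycle of length $2k$ accumulates $2k$ model errors, and the number of arms that must be tried is the number of edges a graph can have without a cycle that short. This is easy to see for additive rewards $x_i+y_j$. We show that it holds at every fixed rank, even though the entries on a cycle then need not satisfy any exact relation.

### 1.1 Our Contributions

**Algorithm.** We introduce the Certified Low-Rank Bandit (C-LRB), which discards an untried arm only when tried arms certify its reward. It filters to resolution $h$ at a regret of $\tilde O(d^{1+1/k}/h)$, for any $h\ge100k\varepsilon$ (Theorem 2). Without knowing $\varepsilon$, it has regret
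$$K\varepsilon T+\tilde O\big(d^{\frac12+\frac1{2k}}\sqrt T\big)\qquad\text{for any }K>2k$$
(Theorem 3). Both results hold for $\varepsilon$ below a constant.

**Theory.** We prove lower bounds with the same thresholds in $K$ (Theorems 4 and 5). The table shows the best exponent $\alpha$ in a guarantee $K\varepsilon T+\tilde O(d^\alpha\sqrt T)$, for any fixed rank of at least 12. Here $1+\gamma_k$ is the exponent of the largest number of edges in a graph with no cycle of length at most $2k$.

| Multiplier | Known costs allowed | No costs |
|---|---|---|
| $K<4$ | $1$ | $1$ |
| $4<K<6$ | $3/4$ | in $[2/3,\,3/4]$ |
| $6<K<8$ | $2/3$ | in $[3/5,\,2/3]$ |
| $2k<K<2k+2$ | $(1+\gamma_k)/2$ | in $\big[\frac12+\frac1{4k-2},\,\frac12+\frac1{2k}\big]$ |

**A spanner theorem for two-sided features.** Consider linear forms, each involving a distinct pair of one row block and one column block of variables, with blocks of fixed size. We show that $\tilde O(d^{1+1/k})$ of the forms control all the others up to a factor arbitrarily close to $2k-1$ (Theorem 1 and Remark 1). Nothing is assumed about the coefficients.

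### 1.2 Related Literature

For exactly low-rank rewards, Bayati et al. (2022) obtain regret $\tilde O(d^{1/3}T^{2/3})$. Katariya et al. (2017), Kveton et al. (2017) and Stojanovic et al. (2023) give gap-dependent bounds. Jun et al. (2019) linearize the model around estimated subspaces. Jedra et al. (2024) treat the remainder of this linearization as a misspecification, an idea that we also use. Their $\tilde O(d^{3/4}\sqrt T)$ is the best gap-independent $\sqrt T$ bound we know for general fixed rank. Theorem 3 matches it with $k=2$ and improves on it with $k\ge3$, already when $\varepsilon=0$.

In misspecified linear bandits of dimension $p$, Lattimore, Szepesvári and Weisz (2020) obtain regret $\tilde O(\sqrt{pT}+\sqrt p\,\varepsilon T)$. Building on Du et al. (2020), they show that the factor $\sqrt p$ is essentially necessary for general features. Our linearized model has $p$ of order $d$, so that route gives a multiplier of order $\sqrt d$. Dong and Yang (2023) reduce the factor when the parameter vector is sparse. Our parameter vector is dense.

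Theorem 1 is modeled on the spanner theorem of Althöfer et al. (1993), which concerns the forms $(z_u-z_v)/w_{uv}$. Graphs of large girth are the standard obstruction there and for distance oracles (Thorup and Zwick 2005). Forms on vector-valued blocks need not behave like graphs: Kyng and Zhang (2017) show that solving such systems is as hard as solving general ones.

Our proofs also borrow several techniques:

- anchor rows and columns (Goreinov et al. 1997);
- leave-one-out analysis of random batches (Clarkson 1995, Kane et al. 2017);
- subgraphs that maximize a density ratio (as in Tomon 2024);
- a rescaling in the spirit of Forster (2002);
- maximum-volume bases (Awerbuch and Kleinberg 2008);
- random lattice points and planes (in the spirit of Brass and Knauer 2003).

### 1.3 Organization of the Paper

Section 2 sets up the model. Section 3 presents the algorithm, its regret and the lower bounds. Section 4 adds submatrix sampling, and Section 5 concludes. The main proofs are in the appendices.

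## 2. Model and Problem

We write $[d]=\{1,\dots,d\}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\sigma_r$ is the $r$-th largest singular value. Throughout, $d\ge2$, $T\ge3$ and $\Lambda=\log(2dT)$. The letter $C$ denotes constants that depend only on the fixed parameters $r,\nu,k,\eta,\gamma$ introduced below, and $\tilde O$ hides such constants and powers of $\Lambda$.

### 2.1 Rewards as a Nearly Low-Rank Matrix

Arm $e=(i,j)\in[d]^2$ has mean reward $B^*_e$. A known *offset* matrix $P$ represents costs.

**Assumption 1.** We have $\|B^*\|_\infty\le1$, and some matrix $L$ of rank $r$ satisfies
$$\|L\|_\infty\le1,\qquad \sigma_r(L)\ge\nu d,\qquad \|B^*-P-L\|_\infty\le\varepsilon .$$

The numbers $r$ and $\nu\in(0,1]$ are known constants. Bayati et al. (2022) have $P=0$ and $\varepsilon=0$, with constant incoherence $\mu$ and condition number $\kappa$. Their conditions give $\sigma_r(L)\ge\|L\|_\infty d/(\kappa\mu r)$, so they imply Assumption 1 when the largest entry is of order one.

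### 2.2 The Bandit Problem and Its Exponents

In each of $T$ periods a policy pulls an arm $e_t$. Rewards are independent, identically distributed for each arm, and 1-sub-Gaussian about their means. The *gap* of $e$ is $\max_fB^*_f-B^*_e$, and $\mathrm{Regret}_T$ is the expected sum of the gaps of $e_1,\dots,e_T$. The *near-optimal function* $g(h)$ counts the arms with gap at most $h$.

**Definition 1 (Burn-in exponent).** Fix $r$, $\nu$ and $K\ge0$. Let $\alpha(K)$ be the infimum of the $\alpha$ for which some $\varepsilon_0>0$ has the following property. For all $d,T,P$ and all $\varepsilon\le\varepsilon_0$, some policy has
$$\mathrm{Regret}_T\le K\varepsilon T+\tilde O(d^\alpha\sqrt T)$$
on every instance satisfying Assumption 1. Define $\alpha_0(K)$ in the same way with $P=0$.

**Definition 2 (Girth exponent).** Let $\mathrm{ex}_k(n)$ be the largest number of edges in a bipartite graph on at most $n$ vertices with no cycle of length at most $2k$. Put
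$$1+\gamma_k=\limsup_{n\to\infty}\frac{\log \mathrm{ex}_k(n)}{\log n}.$$
Call $\gamma\in(0,1]$ *admissible* if $\mathrm{ex}_k(n)=O(n^{1+\gamma})$.

Every $\gamma\in(\gamma_k,1]$ is admissible. So is $\gamma=1/k$, by the Moore bound $\mathrm{ex}_k(n)\le n^{1+1/k}+n$ (see Alon et al. 2002). The girth conjecture of Erdős (1964) asserts that $\gamma_k=1/k$. This equality is classical for $k=2$, through projective planes, and for $k=3,5$ (Benson 1966).

## 3. Certified Low-Rank Bandit Algorithm

C-LRB first estimates row and column features to accuracy about $\sqrt h$. This makes the rewards linear in known features, up to an error of about $\varepsilon+h$. It then filters in stages of increasing accuracy, and pulls only arms that survived the previous stage.

### 3.1 Two-Sided Features

**Definition 3.** Let $(V,E)$ be a simple bipartite graph. Vectors $\phi_e\in(\mathbb R^q)^V$, $e\in E$, are *two-sided features* of block size $q$ if each $\phi_e$ vanishes outside the blocks of the two endpoints of $e$. An edge $e$ is *$\lambda$-dominated* by $H\subseteq E$ if
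$$\phi_e=\sum_{f\in H}c_f\phi_f\quad\text{for some coefficients with}\quad\sum_{f\in H}|c_f|\le\lambda .$$

Domination can be tested by a linear program.

**Theorem 1 (Domination).** Fix $q\ge1$, $k\ge2$, $\eta\in(0,1]$ and an admissible $\gamma$. There is a constant $C_0=C_0(q,k,\eta,\gamma)$ with the following property. Take any two-sided features of block size $q$ on a graph with $n$ vertices and more than
$$N_0(n)=\big\lceil C_0\,n^{1+\gamma}(\log\log16n)^{2q}\big\rceil$$
edges. Then some edge is $(2k-1+\eta)$-dominated by the other edges.

The proof is in Appendix A. The natural plan is to round each block of each $\phi_e$ to one of a few values, and then take an alternating sum around a short cycle. The difficulty is that the rounding errors are multiplied by parameter vectors that can be arbitrarily large. We show that, on a suitable subgraph, the relevant vectors are large only within a subspace of constant dimension. That subspace can be handled by coloring the edges.

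### 3.2 Description of the Algorithm

The inputs are $k\ge2$, $\eta\in(0,1/2]$, an admissible $\gamma$, and a resolution $h\in(0,1]$. With $q=r+2$, set
$$\lambda=2k-1+\eta,\qquad A=(\lambda+1)(1+1/\eta),\qquad N=\lceil16A+1\rceil\,N_0(2d),$$
$$\delta_s=2^{-s},\qquad \rho_s=A\delta_s,\qquad S=\min\{s:4\rho_s\le h\}.$$
To *measure* an arm to accuracy $\delta$ means to pull it $n(\delta)=\lceil40\Lambda/\delta^2\rceil$ times and round the average to the nearest multiple of $\delta$.

**Pure exploration.** This phase uses constants $\varepsilon_1,C_1,C_2$ that depend only on $r$ and $\nu$ and are fixed in Appendix B.

1. Draw $\lceil C_2\Lambda\rceil$ independent uniform pairs $(I,J)\in[d]^r\times[d]^r$. Measure each submatrix $B^*_{IJ}$ to accuracy $\varepsilon_1$ and subtract $P_{IJ}$. Keep the pair whose result has the largest absolute determinant.
2. Measure the columns $J$ and the rows $I$ to accuracy $\zeta=\sqrt{\delta_S/(2C_1)}$, and subtract $P$. This gives estimates $\hat u_i\in\mathbb R^r$ of $L_{iJ}$ and $\hat v_j\in\mathbb R^r$ of $L_{Ij}$.
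3. Let $\phi_{(i,j)}$ have $(\hat v_j,P_{ij},1)$ in the block of row $i$, and $(\hat u_i,0,0)$ in the block of column $j$.

**Algorithm 1 (C-LRB).**

1. Run the pure exploration. Let $\mathcal C_1=[d]^2$, $b_0=0$, and let $f_0$ be any arm.
2. For each stage $s=1,\dots,S$, start with every arm of $\mathcal C_s$ unlabeled and process batches until all are labeled. The first batch is $\{f_{s-1}\}$. Each later batch is a uniformly random set of $2N$ unlabeled arms, or all of them if fewer remain.
   - **Measure.** Measure the arms of the batch one at a time to accuracy $\delta_s$, and label each with its value. If a value differs from $b_{s-1}$ by more than $4\rho_{s-1}$, *abort* and play $f_{s-1}$ until the end.
   - **Certify.** Give label $c$ to each unlabeled arm that is $\lambda$-dominated by the arms of the batch with value $c$. If several values qualify, choose any one.
   - **Filter.** Once all arms are labeled, let $b_s$ be the largest label, and let the *leader* $f_s$ be a measured arm with that label. Let $\mathcal C_{s+1}$ consist of the arms with label at least $b_s-2\rho_s$.
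3. Finish in one of two ways: run UCB on the targeted set $\mathcal C_{S+1}$, or commit to $f_S$.

The algorithm stops whenever period $T$ is reached. Its analysis rests on three lemmas, proved in Appendix B. Put
$$\varepsilon_0=\min\{\varepsilon_1,\eta/(2C_1)\},\qquad \bar\varepsilon=(1+\eta)\varepsilon+\delta_S .$$

**Lemma 1 (Linearization).** Let $\varepsilon\le\varepsilon_0$. The pure exploration uses at most $C(\Lambda^2+d\Lambda/h)$ pulls. With probability at least $1-C/T$, for every $c\in\mathbb R$ there is a vector $z$ with
$$|B^*_e-c-\langle\phi_e,z\rangle|\le\bar\varepsilon\quad\text{for all arms }e.\tag{1}$$

**Lemma 2 (Labels).** Suppose that (1) holds and that every value measured in stage $s$ is within $\delta_s$ of its mean. Then an arm $e$ with label $c$ in that stage satisfies $|B^*_e-c|\le(\lambda+1)\bar\varepsilon+\lambda\delta_s$.

**Lemma 3 (Batches).** Fix the features and the value that each arm would return in a stage. The expected number of arms measured in that stage is at most $1+2N(2\log_2d+3)$.

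### 3.3 Regret Analysis

The first bound has the form of the gap-independent bound for LRB. The filtering cost $d/h^2$ is replaced by $d^{1+\gamma}/h$, and the model need only be accurate to a constant fraction of the resolution.

**Theorem 2 (Given resolution).** Suppose Assumption 1 holds with $\varepsilon\le\varepsilon_0$, and let $100k\varepsilon\le h\le1$. Then C-LRB, finishing with UCB, has
$$\mathrm{Regret}_T\le\tilde O\Big(\frac{d^{1+\gamma}}h\Big)+\min\Big\{hT,\;11\sqrt{g(h)\,T\log T}\Big\}.$$

The second bound chooses $h$ without reference to $\varepsilon$. The abort rule limits the damage when $h$ is finer than the model can support.

**Theorem 3 (Unknown model error).** Let $K>2k$, and choose $\eta$ with $(2k+41k\eta)(1+\eta)\le K$. Run C-LRB with
$$h=\min\Big\{1,\;60A\Lambda\sqrt{N/(\eta T)}\Big\},$$
and finish by committing. For every $\varepsilon\le\varepsilon_0$ and every instance satisfying Assumption 1,
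$$\mathrm{Regret}_T\le K\varepsilon T+C\Lambda\sqrt{NT}=K\varepsilon T+\tilde O\big(d^{(1+\gamma)/2}\sqrt T\big).$$

Both theorems are proved in Appendix C. Take $\gamma=1/k$ and ignore logarithms. The exploration term then falls below $T$ once $T>d^{1+1/k}$, and below $d^{1/3}T^{2/3}$ once $T>d^{1+3/k}$.

### 3.4 Balancing Burn-In against Model Error

A larger $k$ shortens the burn-in and raises the multiplier. Every policy faces this trade-off.

**Theorem 4 (Lower bound).** Let $k\ge1$, $0\le K<2k+2$ and $\nu\le1/(64r)$. There is $c>0$ such that the following holds for all large $d$ and all $T\ge d^{14}$. For some $\varepsilon\le d/\sqrt T$, every policy, even one that knows $\varepsilon$, has
$$\mathrm{Regret}_T\ge K\varepsilon T+c\sqrt{MT}$$
on some instance of Assumption 1 with standard Gaussian noise. Here:

- **(a)** if $r\ge2$, we may take $M=\mathrm{ex}_k(\lfloor d/2\rfloor)$, with a suitable offset $P$;
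- **(b)** if $r\ge12$, or if $r\ge2$ and $k=1$, we may take $M=d^{1+1/(2k-1)}/\log d$, with $P=0$.

**Theorem 5 (The burn-in exponent).** Let $r\ge2$ and $\nu\le1/(64r)$. If $K<4$, then $\alpha(K)=\alpha_0(K)=1$. If $k\ge2$ and $2k<K<2k+2$, then
$$\alpha(K)=\frac{1+\gamma_k}2 .$$
If in addition $r\ge12$, then
$$\frac12+\frac1{4k-2}\le\alpha_0(K)\le\frac12+\frac1{2k}.$$

The proofs are in Appendix D. Thus $K=4$ is the exact threshold beyond which low rank lowers the exponent, with or without costs. Moreover, the girth conjecture for a given $k\ge2$ is equivalent to the statement $\alpha(2k+1)=\frac12+\frac1{2k}$.

## 4. Certified Low-Rank Bandit with Submatrix Sampling

For very short horizons, Bayati et al. (2022) restrict play to a uniformly random $m\times m$ submatrix. Their *subsampling cost* $\psi(m;d)$ is the expected gap of its best entry. C-LRB can be used in the same way. We draw the anchors $I,J$ from the full matrix, and compute features and run the stages only on the submatrix, with $m$ in place of $d$ in $\Lambda$ and $N$.

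**Corollary 1.** Under the conditions of Theorem 3 with $\gamma=1/k$, this policy has
$$\mathrm{Regret}_T\le\psi(m;d)\,T+K\varepsilon T+\tilde O\big(m^{\frac12+\frac1{2k}}\sqrt T\big).$$

*Proof.* The bound on $\sigma_r(L)$ is used only to find the anchors, so Lemma 1 holds on the submatrix with $m$ in place of $d$. Given the submatrix, the proof of Theorem 3 therefore bounds the regret relative to its best entry. The expected gap of that entry adds $\psi(m;d)$ per period. ∎

## 5. Conclusion

At every fixed rank, a two-sided bandit can come within any fixed power of $d$ of the rate $\sqrt{dT}$ while multiplying the model error by only a constant. The exchange between the two is set by the girth problem.

**Future Directions.** Without offsets, Theorem 5 determines $\alpha_0(K)-1/2$ only up to a factor of two. The obstacle to a better lower bound is that the hard graph must be the zero pattern of a matrix of bounded rank. We have not determined the exponents when $K\ge4$ is an even integer. Our lower bounds use long horizons, so better trade-offs may exist for short ones. Finally, $C_0$ grows very quickly with $r$ and $k$, and we make no claim about practical performance.

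## Appendix A. Proof of the Domination Theorem

In this appendix, constants depend only on $q,k,\eta,\gamma$. Let $\lambda=2k-1+\eta$ and $\Gamma=\log\log16n\ge1$. For an edge $e=uv$, let $a_{e,u},a_{e,v}\in\mathbb R^q$ be the two blocks of $\phi_e$, and write
$$\ell_e(z)=\langle\phi_e,z\rangle=\langle a_{e,u},z_u\rangle+\langle a_{e,v},z_v\rangle .$$

Suppose that $E\neq\emptyset$ and that no edge is $\lambda$-dominated by the others. We show that $|E|\le Cn^{1+\gamma}\Gamma^{2q}$. By the separating hyperplane theorem, each edge $e$ has a witness $z^e$ with
$$\ell_e(z^e)=1,\qquad|\ell_f(z^e)|\le1/\lambda\quad(f\ne e).\tag{A.1}$$

### A.1 Passing to a Densest Subgraph

Let $e(W)$ be the number of edges inside a vertex set $W$. It suffices to prove the bound for an induced subgraph that maximizes $e(W)/|W|^{1+\gamma}$. So we may assume
$$e(W)\le|E|\,(|W|/n)^{1+\gamma}\quad\text{for all }W\subseteq V.\tag{A.2}$$

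### A.2 A Norm at Each Vertex

Choose $\theta>0$ so small that $\theta\|z^e_v\|_2\le1$ for all $e$ and $v$. For weights $\tau\in(0,1]^E$, let $\Omega_v(\tau)\subset\mathbb R^q$ be the convex hull of the Euclidean ball of radius $\theta$ and the points $\pm\tau_ea_{e,v}$ with $e\ni v$. Put $b=|E|/(2qn)$ and
$$\Phi(\tau)=b\sum_{v}\log\operatorname{vol}\Omega_v(\tau)+\sum_e\log(1/\tau_e).$$
This function is continuous. The volumes are bounded below, so it tends to infinity when any $\tau_e\to0$. Hence it has a minimizer. Fix one, call it $\tau$, and define the norms
$$\|x\|_v=\max_{a\in\Omega_v}\langle a,x\rangle=\max\Big\{\theta\|x\|_2,\ \max_{e\ni v}\tau_e|\langle a_{e,v},x\rangle|\Big\}.$$

**Lemma 4.**

(i) At least half of the edges have $\tau_e=1$.

(ii) Let $0<\beta\le1/2$, $x\ne0$ and $\theta\|x\|_2\le(1-\beta)\|x\|_v$. Then at least $b(\beta/2)^q$ edges $e\ni v$ satisfy $\tau_e|\langle a_{e,v},x\rangle|>(1-\beta)\|x\|_v$.

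*Proof.* (i) Suppose $t$ weights are below 1. Multiply them by a factor $w>1$ so close to 1 that they stay at most 1. Each new body lies in $w\Omega_v$, so $\Phi$ changes by at most $(bqn-t)\log w$. Minimality gives $t\le bqn=|E|/2$.

(ii) Suppose there are $t$ such edges, and multiply their weights by $1-\beta$. The second sum in $\Phi$ rises by at most $t\log2\le t$. No body grows, and the new body at $v$ lies in the half-space $\{a:\langle a,x\rangle\le(1-\beta)\|x\|_v\}$.

Let $a^*\in\Omega_v$ attain $\|x\|_v$. The set $(1-\beta/2)a^*+(\beta/2)\Omega_v$ lies in $\Omega_v$ and in the opposite closed half-space. Its volume is $(\beta/2)^q\operatorname{vol}\Omega_v$. So $\log\operatorname{vol}\Omega_v$ drops by at least $(\beta/2)^q$, and minimality gives $t\ge b(\beta/2)^q$. ∎

### A.3 Large Blocks Spread through the Graph

Define two norms on $(\mathbb R^q)^V$:
$$\|z\|=\max_v\|z_v\|_v,\qquad D(z)=\max\Big\{\max_e|\ell_e(z)|,\ \theta\max_v\|z_v\|_2\Big\}.$$
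Every witness has $D(z^e)\le1$.

**Lemma 5.** There are a constant $p_*>0$ and an integer $0\le J\le C\Gamma$ such that, for every $z$, at least $p_*n$ vertices satisfy $\|z_v\|_v\ge\|z\|/2-J\,D(z)$.

*Proof.* Let $W(y)=\{v:\|z_v\|_v\ge y\}$. Suppose $|W(y)|\ge pn$ and $0<\beta\le1/2$, and put $y'=(1-\beta)y-D(z)$. We claim that
$$(|W(y')|/n)^{1+\gamma}\ge\frac p{4q}(\beta/2)^q.\tag{A.3}$$

If $y'\le0$, then $W(y')=V$ and the claim holds. Otherwise each $v\in W(y)$ has $\theta\|z_v\|_2\le D(z)<(1-\beta)\|z_v\|_v$. Lemma 4(ii) then gives at least $b(\beta/2)^q$ edges $e=uv$ with
$$\|z_u\|_u\ge\tau_e|\langle a_{e,u},z_u\rangle|\ge\tau_e|\langle a_{e,v},z_v\rangle|-|\ell_e(z)|\ge y'.$$
These edges lie inside $W(y')$, and each is counted at most twice as $v$ varies. Thus $e(W(y'))\ge\frac12pnb(\beta/2)^q$. Together with (A.2), this gives (A.3).

Now put
$$\beta(p)=2(4q)^{1/q}p^{\gamma/(2q)},\qquad \omega=\frac{1+\gamma/2}{1+\gamma}<1 .$$
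With $\beta=\beta(p)$, inequality (A.3) reads $|W(y')|\ge p^\omega n$. Choose $p_*\in(0,1)$ so small that $p^\omega\ge2p$ for $p\le p_*$ and $\sum_{i\ge0}\beta(2^{-i}p_*)\le1/2$.

Let $p_j=n^{-\omega^j}$, and let $J$ be the first index with $p_J\ge p_*$. Then $J\le C\Gamma$. Since $p_j$ at least doubles at each step before $J$, we also have $\sum_{j<J}\beta(p_j)\le1/2$.

Set $y_0=\|z\|$ and $y_{j+1}=(1-\beta(p_j))y_j-D(z)$. We have $|W(y_0)|\ge1=p_0n$, so by induction $|W(y_J)|\ge p_*n$. Finally, $y_J\ge\|z\|/2-J\,D(z)$. ∎

By John's theorem there are Euclidean norms $|\cdot|_v$ on $\mathbb R^q$ with $\|x\|_v\le|x|_v\le\sqrt q\,\|x\|_v$. Give $(\mathbb R^q)^V$ the Euclidean norm $|z|^2=\frac1n\sum_v|z_v|_v^2$. Lemma 5 implies
$$\|z\|\le2p_*^{-1/2}|z|+2J\,D(z).\tag{A.4}$$

### A.4 The Witnesses Lie near a Subspace of Constant Dimension

Put $c_1=2p_*^{-1/2}+2$ and $m=\lfloor q^2c_1^2\rfloor+1$. Both are constants.

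**Lemma 6.** There are a set $I\subseteq E$ with $|I|<m$ and a number $0<R\le C\Gamma$ such that every witness can be written as
$$z^e=\sum_{g\in I}c_{eg}z^g+w^e,\qquad|c_{eg}|\le1,\qquad\|w^e\|\le R .$$

*Proof.* Let $\Theta=m(J+1)$. For $I\subseteq E$, let $\operatorname{Vol}(I)$ be the $|I|$-dimensional volume, under $|\cdot|$, of the parallelepiped spanned by $\{z^g:g\in I\}$. Set $\operatorname{Vol}(\emptyset)=1$. Choose $I$ to maximize $\operatorname{Vol}(I)\,\Theta^{-|I|}$ subject to $|I|\le m$. The maximum is positive, so the chosen witnesses are linearly independent.

Suppose that $|I|=m$. Comparing $I$ with $I\setminus\{g\}$ shows that each $z^g$ is at distance at least $\Theta$ from the span of the others. So every $z=\sum_{g\in I}c_gz^g$ has $|c_g|\le|z|/\Theta$, and hence $D(z)\le|z|/(J+1)$. By (A.4), $\|z\|\le c_1|z|$ on the span of these witnesses.

The map $z\mapsto z_v$ from this span to $(\mathbb R^q,|\cdot|_v)$ therefore has operator norm at most $\sqrt q\,c_1$ and rank at most $q$. Its squared Hilbert–Schmidt norm is at most $q^2c_1^2<m$. But by the definition of $|z|$, the average of these squared norms over $v$ equals the dimension $m$. This contradiction shows that $|I|<m$.

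For $e\in I$, take $w^e=0$. For $e\notin I$, let $w^e$ be the component of $z^e$ orthogonal to the span. Adding $e$ to $I$ multiplies the volume by $|w^e|$, so $|w^e|\le\Theta$. Exchanging $g$ for $e$ multiplies it by at least $|c_{eg}|$, so $|c_{eg}|\le1$. Thus $D(w^e)\le m$, and (A.4) gives
$$\|w^e\|\le R:=2p_*^{-1/2}\Theta+2Jm .\qquad∎$$

### A.5 Finding a Short Cycle

Let $\xi=\eta/(12k\lambda)$. Color each edge $f$ by the vector $(\ell_f(z^g))_{g\in I}\in[-1,1]^I$, rounded down to multiples of $\xi/m$. The number of colors is bounded by a constant. By Lemma 4(i), some set $E'$ of at least $|E|/C$ edges has a single color and has $\tau_f=1$ throughout. In particular, $a_{f,v}\in\Omega_v$ for $f\in E'$.

By the usual volume bound, $\Omega_v$ contains a net of at most $(1+2R/\xi)^q$ points such that every $a\in\Omega_v$ has a net point $\bar a$ with $a-\bar a\in(\xi/R)\Omega_v$. Then $|\langle a-\bar a,w^e_v\rangle|\le\xi$ for every $e$.

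Form a graph $G'$ whose vertices are the pairs $(v,\bar a)$. Each $f=uv\in E'$ becomes an edge joining $(u,\bar a_{f,u})$ to $(v,\bar a_{f,v})$. This graph is simple and bipartite.

Suppose $G'$ has a cycle with edges $f_1,\dots,f_{2s}$ in order, where $s\le k$. Put $e=f_1$ and $\pi(v,\bar a)=\langle\bar a,w^e_v\rangle$. By Lemma 6 and the coloring, there is a number $c$ such that every $f=uv\in E'$ satisfies
$$\big|\ell_f(z^e)-c-\pi(u,\bar a_{f,u})-\pi(v,\bar a_{f,v})\big|\le3\xi .$$
In the alternating sum around the cycle, the terms $c$ and $\pi$ cancel. Hence
$$\Big|\sum_{i=1}^{2s}(-1)^i\ell_{f_i}(z^e)\Big|\le6k\xi=\frac{\eta}{2\lambda}.$$
By (A.1), the left side is at least $1-(2k-1)/\lambda=\eta/\lambda$. This is a contradiction.

So $G'$ has no cycle of length at most $2k$. Since $\gamma\le1$ is admissible,
$$|E|\le C|E'|\le C\big(n(1+2R/\xi)^q\big)^{1+\gamma}\le Cn^{1+\gamma}\Gamma^{2q}.\qquad∎$$

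## Appendix B. Proofs for Section 3.2

A measurement to accuracy $\delta$ errs by more than $\delta$ only if the sample average errs by more than $\delta/2$. This has probability at most
$$2e^{-n(\delta)\delta^2/8}\le2(2dT)^{-5}.\tag{B.1}$$

**Proof of Lemma 1.** The count of pulls follows from $\delta_S>h/(8A)$. By (B.1), all measurements of this phase are accurate with probability at least $1-C/T$. Assume that they are.

For a uniform pair $(I,J)$, let $X=|\det L_{IJ}|/r!\in[0,1]$. The Cauchy–Binet formula gives
$$\mathbb EX^2=d^{-2r}\prod_{i\le r}\sigma_i(L)^2\ge\nu^{2r}.$$
So $|\det L_{IJ}|\ge\nu^r/2$ with probability at least $\frac34\nu^{2r}$. With $C_2=2\nu^{-2r}$, some drawn pair has this property, except with probability at most $1/T$.

Choose $\varepsilon_1\in(0,1]$ so small that changing each entry of a matrix in $[-1,1]^{r\times r}$ by at most $2\varepsilon_1$ changes its determinant by at most $\nu^r/8$. The pair that is kept then has $|\det L_{IJ}|\ge\nu^r/4$. By Cramer's rule, the absolute entries of $W=L_{IJ}^{-1}$ sum to at most $C_1:=4r\cdot r!\,\nu^{-r}$.

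Since $L$ has rank $r$, we have $L_{ij}=L_{iJ}WL_{Ij}$. Write $L_{iJ}^\top=\hat u_i+x_i$ and $L_{Ij}=\hat v_j+y_j$. The coordinates of $x_i$ and $y_j$ are at most $\varepsilon+\zeta$ in absolute value, and
$$L_{ij}=(\hat u_i+x_i)^\top W\hat v_j+\hat u_i^\top Wy_j+x_i^\top Wy_j .$$
Let $z$ have row blocks $(W^\top(\hat u_i+x_i),1,-c)$ and column blocks $(Wy_j,0,0)$. Then
$$\langle\phi_{(i,j)},z\rangle=L_{ij}+P_{ij}-c-x_i^\top Wy_j .$$
The error in (1) is therefore at most $\varepsilon+C_1(\varepsilon+\zeta)^2\le\varepsilon+2C_1\varepsilon^2+\delta_S\le\bar\varepsilon$. ∎

**Proof of Lemma 2.** The claim is immediate for a measured arm. Otherwise $e$ is $\lambda$-dominated by measured arms $f$ of value $c$. Take $z$ from (1) for this $c$. Each such $f$ has $|\langle\phi_f,z\rangle|\le\bar\varepsilon+\delta_s$, so $|\langle\phi_e,z\rangle|\le\lambda(\bar\varepsilon+\delta_s)$. Now apply (1) to $e$. ∎

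**Proof of Lemma 3.** Call an arm *alarming* if its value would cause an abort. The other values are multiples of $\delta_s$ in an interval of length $16A\delta_s$, so there are at most $16A+1$ of them.

Let $U$ be the set of unlabeled arms before a random batch. Let $U'$ be this set after the batch, with $U'=\emptyset$ in case of an abort. If $|U|\le2N$, then $U'=\emptyset$. Otherwise, generate the batch by choosing a uniform set $F\subseteq U$ of size $2N+1$ and removing a uniform element $e$. Given the batch, $e$ is uniform among the remaining arms, so $\mathbb E|U'|\le|U|\,\mathbb P(e\in U')$.

Fix $F$. If it contains an alarming arm, at most one choice of $e$ avoids an abort. If it does not, then $e\in U'$ requires that $e$ is not $\lambda$-dominated by the other arms of $F$ with the same value as $e$. For each value, the arms with this property form a set in which no arm is dominated by the others. By Theorem 1 this set has at most $N_0(2d)$ arms.

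In both cases $\mathbb P(e\in U'\mid F)\le N/(2N+1)$, so $\mathbb E|U'|\le|U|/2$. More than $j$ random batches therefore occur with probability at most $\min\{1,d^22^{-j}\}$. Summing over $j\ge0$ bounds their expected number by $2\log_2d+3$. ∎

## Appendix C. Proofs for Cumulative Regret

We may assume $h\ge1/T$. This holds in Theorem 3, and otherwise Theorem 2 is trivial. Then $1\le S\le C\Lambda$.

Generate in advance the value that each arm would return in each stage. Let $\mathcal E$ be the event that all these values are accurate and that (1) holds. By Lemma 1 and (B.1), $\mathcal E$ fails with probability at most $C/T$, which adds at most $C$ to the regret. The event does not depend on the randomness used to draw batches, so Lemma 3 applies conditionally on it. We work on $\mathcal E$ and follow the stages to their end, even past period $T$.

Call stage $s$ *reliable* if $\eta\bar\varepsilon\le\delta_s$. By Lemma 2, labels in a reliable stage are accurate to within $\rho_s$. Stage 1 is reliable because $\bar\varepsilon\le1$. Let $s^*\le S$ be the last reliable stage. We will also use
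$$A\eta=(2k+\eta)(1+\eta)\le4k.$$

### C.1 Reliable Stages

**Lemma 7.** For $0\le s\le s^*$, no abort occurs up to stage $s$, the set $\mathcal C_{s+1}$ contains every best arm, and
$$b_s-3\rho_s\le B^*_e\le b_s+\rho_s\quad\text{for all }e\in\mathcal C_{s+1}.$$
In particular, every arm in $\mathcal C_{s+1}$ has gap at most $4\rho_s$.

*Proof.* The case $s=0$ holds because $\rho_0\ge1$. Assume the claim for $s-1$. Values in stage $s$ are within $3\rho_{s-1}+\delta_s\le4\rho_{s-1}$ of $b_{s-1}$, so there is no abort.

A best arm has label at least $B^*_{f_s}-\rho_s\ge b_s-2\rho_s$, so it is kept. Kept arms have labels in $[b_s-2\rho_s,b_s]$, and labels are accurate to within $\rho_s$. ∎

We record one sum. Suppose each pull in stage $s$ is charged $5\rho_{s-1}$, and each pull of the pure exploration is charged 2. By Lemmas 1 and 3, the expected total charge is at most
$$C(\Lambda^2+d\Lambda/h)+CN\Lambda\sum_{s\le S}\rho_{s-1}\,n(\delta_s)\le CN\Lambda^2/h.\tag{C.1}$$

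### C.2 Proof of Theorem 2

We have $\delta_S>h/(8A)\ge100k\varepsilon/(8A)\ge3\eta\varepsilon$. Hence $\eta\bar\varepsilon\le\frac32\eta\varepsilon+\frac12\delta_S\le\delta_S$, and all stages are reliable. By Lemma 7, (C.1) bounds the regret before the final step. The targeted set contains a best arm, and all its arms have gap at most $4\rho_S\le h$. It thus has at most $g(h)$ arms, and the final step costs at most $hT$.

On $g$ arms, UCB with confidence level $1/T^2$ has regret at most $8\sqrt{gT\log T}$ plus three times the sum of the gaps (Lattimore and Szepesvári 2020, Theorem 7.2). If $g(h)\le T$, this is at most $11\sqrt{g(h)T\log T}$. If $g(h)>T$, the minimum in the theorem is $hT$. ∎

### C.3 Proof of Theorem 3

If $h=1$, then $T\le C\Lambda\sqrt{NT}$ and the bound is trivial. Let $h<1$. The choice of $h$ gives
$$n(\delta_S)\le41\Lambda(8A/h)^2\le\eta T.$$

**Leaders.** A best arm is labeled in stage $s^*$, and its label is at most $b_{s^*}\le B^*_{f_{s^*}}+\delta_{s^*}$. By Lemma 2, the gap of $f_{s^*}$ is at most $(\lambda+1)(\bar\varepsilon+\delta_{s^*})$.

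Each later completed stage measures the previous leader, so $B^*_{f_s}\ge B^*_{f_{s-1}}-2\delta_s$. Hence every leader $f_s$ with $s\ge s^*$ has gap at most
$$\Delta=(\lambda+1)\bar\varepsilon+(\lambda+3)\delta_{s^*}.$$
Either $s^*=S$, or stage $s^*+1$ is unreliable and $\delta_{s^*}<2\eta\bar\varepsilon$. Since $\lambda+3\le4k$, in both cases
$$\Delta\le(2k+9k\eta)\bar\varepsilon+4k\delta_S .$$
The arm played after stage $S$, or after an abort, is one of these leaders.

**Measured arms that cause no abort.** In a stage $s\le s^*$, such an arm has gap at most $4\rho_{s-1}$ by Lemma 7. In a stage $s>s^*$, its mean is at least
$$b_{s-1}-4\rho_{s-1}-\delta_s\ge B^*_{f_{s-1}}-5\rho_{s-1}.$$
In either case its gap is at most $\Delta+5\rho_{s-1}$.

**The arm that causes an abort.** There is at most one such arm, and it exists only if $s^*<S$. It lies in $\mathcal C_{s^*+1}$, so its gap is at most $4A\delta_{s^*}\le8A\eta\bar\varepsilon\le32k\bar\varepsilon$. The aborting measurement takes at most $n(\delta_S)\le\eta T$ pulls.

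At most $T$ pulls actually take place. Adding the three contributions and using (C.1),
$$\mathrm{Regret}_T\le\Delta T+32k\eta\bar\varepsilon T+\frac{CN\Lambda^2}h\le(2k+41k\eta)(1+\eta)\,\varepsilon T+ChT+\frac{CN\Lambda^2}h .$$
The choices of $\eta$ and $h$ complete the proof. ∎

## Appendix D. Proofs for Section 3.4

Let $n=\lfloor d/2\rfloor$, and regard subsets of $[n]^2$ as bipartite graphs between rows and columns. Call an edge *free* if it lies on no cycle of length at most $2k$.

### D.1 A Zero Pattern of Bounded Rank with Many Free Edges

**Lemma 8.** Let $k\ge2$ and let $d$ be large. There are vectors $p_i,q_j\in[-1,1]^{10}$, for $i,j\in[n]$, such that each $Q_{ij}=\langle p_i,q_j\rangle$ is either $0$ or in $[d^{-4},1]$, and the graph $\{(i,j):Q_{ij}=0\}$ has $\Omega(n^{1+1/(2k-1)}/\log n)$ free edges.

*Proof.* Put
$$H=\Big\lceil\big(n^{1-1/(2k-1)}\log n\big)^{1/2}\Big\rceil,\qquad Y=8H^2,\qquad D=\frac nY=\Theta\Big(\frac{n^{1/(2k-1)}}{\log n}\Big).$$
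Give row $i$ a point $(x_i,y_i)$ and column $j$ a point $(a_j,b_j)$, all independent and uniform in $[H]^2\times[Y]$. Join $i$ to $j$ when $y_i=\langle a_j,x_i\rangle+b_j$. Since $0\le\langle a_j,x_i\rangle\le Y/4$, the expected number of edges is at least $\frac34nD$.

Let $t_s$ be the probability that $s$ given rows and $s$ given columns form a cycle in a given order. Then $t_s=\sum_i\sigma_i^{2s}$, where the $\sigma_i$ are the singular values of the incidence matrix of all possible points, divided by $H^2Y$. Hence $t_s\le t_2^{s/2}$ for $s\ge2$.

To bound $t_2$, fix the vectors $x,x',a,a'$ of the four vertices. Three of the four incidences hold together with probability at most $Y^{-3}$. All four force $\langle a-a',x-x'\rangle=0$.

We count orthogonal pairs of integer vectors in $(-H,H)^2$. At most $8H^2$ pairs include a zero vector. Every other pair consists of nonzero multiples of a primitive vector and of its rotation by a right angle. There are at most $\sum_{j<H}8j(2H/j)^2=O(H^2\log H)$ of these. Each pair equals $(a-a',x-x')$ with probability at most $H^{-4}$. Thus $t_2=O(Y^{-4}\log n)$.

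The expected number of edges that are not free is at most
$$\sum_{s=2}^k2s\,n^{2s}t_s=O\big(D^{2k}(\log n)^{k/2}\big)=o(nD).$$
So some outcome has at least $nD/2$ free edges.

Finally, put $\alpha_i=(y_i,1,x_i)/(2Y)$ and $\beta_j=(1,-b_j,-a_j)/(2Y)$. These vectors in $\mathbb R^4$ have norm at most 1. Let $p_i$ and $q_j$ be the coordinates of $\alpha_i\alpha_i^\top$ and $\beta_j\beta_j^\top$ in an orthonormal basis of the symmetric $4\times4$ matrices. Then $Q_{ij}=\langle\alpha_i,\beta_j\rangle^2$ vanishes exactly on the edges. Elsewhere it is at least $(2Y)^{-4}\ge d^{-4}$. ∎

### D.2 Proof of Theorem 4

We choose a graph $G\subseteq[n]^2$, and a matrix $Q$ that is $0$ on $G$ and lies in $[d^{-4},1]$ on the rest of $[n]^2$.

- For (a), let $G$ attain $\mathrm{ex}_k(n)$ and let $Q=1$ off $G$. Let $P=-Q$ on $[n]^2$ and $P=0$ elsewhere. Set $p_i=q_j=0\in\mathbb R^{r-2}$.
- For (b) with $k=1$, let $G=[n]^2$, $Q=0$, $P=0$ and $p_i=q_j=0$.
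- For (b) with $k\ge2$, let $P=0$. Take $G,Q,p_i,q_j$ from Lemma 8, and pad the vectors with zeros to length $r-2$.

It suffices to prove the bound with $M$ equal to the number of free edges of $G$. Put
$$\beta=\frac13\Big(1-\frac K{2k+2}\Big),\qquad\Delta=\beta\sqrt{M/T},\qquad\varepsilon=\frac\Delta{2k+2}.$$
Since $M\le d^2$ and $T\ge d^{14}$, we have $\Delta\le d^{-4}/M$. For large $d$, also $M\ge1/\beta$.

**The instances.** For a free edge $e=(i_0,j_0)$, define on rows and columns
$$\pi(v)=\max\{0,\ 2k+1-\operatorname{dist}_{G-e}(v,i_0)\}.$$
Every path from row $i_0$ to column $j_0$ in $G-e$ has length at least $2k+1$. So $\pi(i)-\pi(j)$ equals $2k+1$ on $e$, and is at most 1 in absolute value on the other edges $(i,j)$ of $G$. For $i,j\le n$, set
$$u_i=(1,\ \varepsilon\pi(i),\ p_i),\qquad v_j=(\tfrac12-\varepsilon\pi(j),\ 1,\ -q_j).$$
Give the remaining rows, and likewise the remaining columns, the $r$ standard basis vectors in turn, each multiplied by $1/4$. Let $L^e_{ij}=\langle u_i,v_j\rangle$, and let $L^0$ be the same matrix with $\pi\equiv0$.

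Both $\sum_iu_iu_i^\top$ and $\sum_jv_jv_j^\top$ have smallest eigenvalue at least $d/(64r)$. So $L^0$ and $L^e$ have rank $r$ and $\sigma_r\ge\nu d$. Their entries are at most 1 in absolute value, and at most $1/4$ outside $[n]^2$. On $[n]^2$,
$$(P+L^e)_{ij}=\tfrac12-Q_{ij}+\varepsilon(\pi(i)-\pi(j)).$$

Let $B^0=P+L^0$. Let $B^e$ equal $\frac12+\Delta$ at $e$, equal $\frac12$ on $G-e$, and equal $P+L^e$ off $G$. All these matrices satisfy Assumption 1. Under $B^0$, arms off $G$ have gap at least $d^{-4}$. The matrices $B^e$ and $B^0$ agree on $G-e$ and differ by at most $\Delta$ elsewhere. Under $B^e$, every arm other than $e$ has gap at least $\Delta$.

**The change of measure.** Fix a policy. We show that its regret is at least $(1-2\beta)\Delta T$ on one of these instances. We may assume that its regret under $B^0$ is below $\Delta T$. Under $B^0$ it then makes at most $\Delta Td^4\le T/M$ pulls off $G$ in expectation. Also, some free edge $e$ is pulled at most $T/M$ times in expectation.

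By the chain rule, the Kullback–Leibler divergence from the law of the history under $B^0$ to its law under $B^e$ is at most
$$\frac{\Delta^2}2\cdot\frac{2T}M=\beta^2.$$
By Pinsker's inequality, the expected number of pulls of $e$ under $B^e$ is at most $T/M+\beta T\le2\beta T$. So the regret under $B^e$ is at least $(1-2\beta)\Delta T$.

Since $K\varepsilon T=(1-3\beta)\Delta T$, this lower bound equals $K\varepsilon T+\beta^2\sqrt{MT}$. ∎

### D.3 Proof of Theorem 5

Clearly $\alpha_0(K)\le\alpha(K)$, and UCB on all $d^2$ arms gives $\alpha(K)\le1$. For $k\ge2$ and $K>2k$, Theorem 3 gives $\alpha(K)\le(1+\gamma)/2$ for every admissible $\gamma$. Hence
$$\alpha(K)\le\frac{1+\gamma_k}2\le\frac12+\frac1{2k}.$$

For the lower bounds, apply Theorem 4 with $T=d^{14}$. Then $\varepsilon\to0$ and $\Lambda=O(\log d)$ as $d\to\infty$. Part (b) with $k=1$ gives $\alpha_0(K)\ge1$ for $K<4$. For $K<2k+2$, part (a) gives $\alpha(K)\ge(1+\gamma_k)/2$, along a sequence of sizes that attains the limit superior in Definition 2. When $r\ge12$, part (b) gives $\alpha_0(K)\ge\frac12+\frac1{4k-2}$. ∎
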